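# A Short Proof of Quadratic Convergence for the Linear Programming Root Isolation Algorithm at Simple Roots

Claude

*Autonomous unpublished manuscript*

## Abstract

The Linear Programming algorithm of Sherbrooke and Patrikalakis encloses the real roots of $n$ polynomial equations in $n$ unknowns in a sequence of shrinking boxes. Their main theorem states that, in exact arithmetic, the boxes around a simple root shrink quadratically for every $n$. We give a self-contained proof in two steps. With the root at the origin, the Bernstein coefficients of the nonlinear terms are polynomials in the endpoints of the box, and they have no constant or linear part. Averaging these coefficients with the weights of the linear program gives the theorem. The argument applies to every box of width at most one that contains the root, whatever its shape. An appendix supplies an explicit constant.

**Keywords:** polynomial systems, Bernstein basis, subdivision, linear programming, quadratic convergence.

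## 1 Introduction

Intersection and distance computations in geometric modeling often reduce to finding the real roots of a polynomial system in a box. Subdivision solvers do this by discarding parts of the box in which the Bernstein coefficients rule out a root. Their efficiency at strict tolerances depends on how fast the remaining part shrinks.

Sherbrooke and Patrikalakis [11] introduced a solver which computes each new box by linear programming (LP). Their main result [11, Theorem 6.6] is that a box of width $\varepsilon$ around a simple root is replaced by one of width $\mathcal O(\varepsilon^2)$, in any dimension. In this paper, we prove that theorem by counting degrees and taking one weighted average. The proof needs no derivative bounds, no estimate of the distance from a polynomial to its control net, and no determinant estimates.

Section 2 reviews earlier work. Section 3 fixes notation, and section 4 describes one step of the algorithm. Section 5 proves the theorem and compares the proof with earlier arguments. Three examples follow in section 6, and section 7 concludes. Appendix A, which the proof does not use, makes the constant explicit.

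## 2 Literature Review

The relevant work falls into three groups.

The first concerns *subdivision solvers*. Lane and Riesenfeld [4] isolated univariate roots in the Bernstein basis, and Nishita, Sederberg and Kakimoto [6] used convex hulls of control points to clip the domain. Sherbrooke and Patrikalakis [11] developed the LP and Projected-Polyhedron (PP) algorithms in $n$ dimensions. Quadratic convergence at simple roots has since been proved for related methods: by Schulz [10] for Bézier clipping, by Mourrain and Pavone [5] for a preconditioned form of PP, and by Parkinson et al. [7] for a Chebyshev analogue.

The second concerns *convergence of control nets*. On a domain of width $\varepsilon$, the control net of a fixed polynomial lies within $\mathcal O(\varepsilon^2)$ of its graph. Results of this kind appear in Cohen and Schumaker [2], Dahmen [3] and de Boor [1], and sharp bounds in Reif [9]. The shortest route to the theorem that we know from earlier work proves such an estimate and then encloses each convex hull in a thin slab about a tangent hyperplane.

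The third concerns *blossoming*. As explained by Ramshaw [8], Bernstein coefficients are values of a multiaffine form at the endpoints of the domain. In particular, they are polynomials in those endpoints.

Our first step rests on this last observation, which we verify directly. Our second step is an algebraic form of the slab argument in [11, Theorem 5.11]. Expanding about the root is a familiar device from the analysis of Newton's method. The contribution here is to combine these classical ideas so that the approximation estimates are no longer needed.

## 3 Notation

We use the following conventions.

1. Boldface letters denote points of $\mathbf R^n$. We write $\|\mathbf x\|=\max_j|x_j|$, and matrices carry the induced norm.
2. A *box* is a set $B=[a_1,b_1]\times\dots\times[a_n,b_n]$ with $a_j\le b_j$. Its *width* is $\max_j(b_j-a_j)$.
3. For a multi-index $M=(m_1,\dots,m_n)$, $P_M$ is the space of real polynomials of degree at most $m_j$ in the $j$th variable. Sums over $I=(i_1,\dots,i_n)$ run over $0\le i_j\le m_j$.

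**Definition 3.1** The *Bernstein basis* of $P_M$ consists of the polynomials

$$\beta_I(\mathbf t)=\prod_{j=1}^n\binom{m_j}{i_j}t_j^{i_j}(1-t_j)^{m_j-i_j}.$$

There are $\dim P_M$ of them. They are independent, because division by $\prod_j(1-t_j)^{m_j}$ turns them into nonzero multiples of distinct monomials in the variables $t_j/(1-t_j)$.

**Definition 3.2** The *Bernstein coefficients* of $g\in P_M$ on $B$ are the numbers $w_I(g)$ determined by

$$g\big((1-t_1)a_1+t_1b_1,\ \dots,\ (1-t_n)a_n+t_nb_n\big)=\sum_I w_I(g)\,\beta_I(\mathbf t). \tag{1}$$

Each $w_I(g)$ is linear in $g$. The total mass and the mean of the binomial distribution give $\sum_I\beta_I=1$ and $\sum_I i_j\beta_I=m_jt_j$. Hence the coordinate function $x_j$ has coefficients

$$w_I(x_j)=a_j+\frac{i_j}{m_j}(b_j-a_j)\qquad(m_j\ge1). \tag{2}$$

## 4 Formulation

Fix polynomials $f_k\in P_{M^{(k)}}$ for $k=1,\dots,n$. Whenever we work with the $k$th equation, Bernstein coefficients are taken with $M=M^{(k)}$. A common root $\mathbf z$ is *simple* if the Jacobian matrix $J=\big(\partial f_k/\partial x_j(\mathbf z)\big)$ is nonsingular.

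**Definition 4.1** A point $\mathbf p\in B$ is *feasible* if, for each $k$, there are weights $c_I\ge0$, depending on $k$ and summing to one, such that

$$\sum_I c_I\,w_I(f_k)=0,\qquad \sum_I c_I\,w_I(x_j)=p_j\quad\text{for every } j \text{ with } m_j^{(k)}\ge1. \tag{3}$$

By (2), these are the constraints (60)–(62) of [11], written in the coordinates of $B$. When all the degrees are positive, they say that $(\mathbf p,0)$ lies in the convex hull of the control points of each $f_k$. Every root in $B$ is feasible: take $c_I=\beta_I(\mathbf t)$, where $\mathbf t\in[0,1]^n$ corresponds to the root in (1).

One step of the LP algorithm minimizes and maximizes each coordinate over the feasible points. It therefore replaces $B$ by the smallest box $B'$ that contains all of them. If there are none, $B$ is discarded.

## 5 Analysis of the Linear Programming Algorithm

### 5.1 Quadratic Convergence at a Simple Root

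**Theorem 5.1** *Let $\mathbf z$ be a simple root of $f_1=\dots=f_n=0$. There is a constant $\lambda>0$ such that, for every box $B$ that contains $\mathbf z$ and has width $\varepsilon\le1$, the box $B'$ contains $\mathbf z$ and has width*

$$\varepsilon'\le\lambda\varepsilon^2.$$

Informally, each step near a simple root roughly doubles the number of correct digits.

**Proof:** The root is feasible, so $\mathbf z\in B'$. Translating the system and the box together translates the feasible set, so we may assume $\mathbf z=\mathbf 0$. Then $|a_j|,|b_j|\le\varepsilon$ for all $j$, and

$$f_k(\mathbf x)=(J\mathbf x)_k+r_k(\mathbf x), \tag{4}$$

where $r_k$ collects the terms of $f_k$ of total degree at least two.

**Step 1:** Regard $\mathbf a$ and $\mathbf b$ as variables. The substitution in (1) is linear in $(\mathbf a,\mathbf b)$. It therefore turns $r_k$ into a sum of monomials of degree at least two in $(\mathbf a,\mathbf b)$, each multiplied by a polynomial in $\mathbf t$ from $P_{M^{(k)}}$. Expanding those polynomials in the basis $\beta_I$ shows that each $w_I(r_k)$ is a fixed polynomial in $(\mathbf a,\mathbf b)$ with no term of degree less than two. Let $\kappa>0$ bound the sum of the absolute values of the coefficients of each of these finitely many polynomials. Then $\kappa$ is independent of $B$, and since $|a_j|,|b_j|\le\varepsilon\le1$,

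$$|w_I(r_k)|\le\kappa\varepsilon^2\qquad\text{for all } k \text{ and } I. \tag{5}$$

**Step 2:** Let $\mathbf p$ be feasible. Take Bernstein coefficients in (4) and average them with the weights $c_I$ of the $k$th equation. Only variables with $m_j^{(k)}\ge1$ occur in (4), so (3) gives

$$0=(J\mathbf p)_k+\sum_I c_I\,w_I(r_k). \tag{6}$$

By (5), $\|J\mathbf p\|\le\kappa\varepsilon^2$. Thus every feasible point satisfies $\|\mathbf p\|\le\kappa\|J^{-1}\|\varepsilon^2$, and the theorem holds with $\lambda=2\kappa\|J^{-1}\|$. □

### 5.2 Relation to the Original Statement

Theorem 6.6 of [11] asserts the same inequality for boxes that lie in some neighborhood $U$ of the root and contain no other root. It assumes that the Jacobian determinant of the system, rescaled from $B$ to the unit cube, is nonzero. We read this hypothesis as applying at the root; section 6.2 shows that the conclusion can fail otherwise. At the root the rescaled determinant equals $\det J\cdot\prod_j(b_j-a_j)$, so the hypothesis makes the root simple.

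Theorem 5.1 therefore gives the original statement in full, with $U$ the open cube of side one centered at $\mathbf z$. It also allows $B$ to contain other roots or to have sides of length zero. For $n=1$ the PP and LP steps coincide, so [11, Theorem 5.11] follows as well.

The complete algorithm may bisect $B'$ before continuing, which cannot increase the width. Let $\varepsilon_0\le1,\varepsilon_1,\varepsilon_2,\dots$ be the widths along a branch whose boxes contain $\mathbf z$. Then $\lambda\varepsilon_{i+1}\le(\lambda\varepsilon_i)^2$, and so

$$\lambda\varepsilon_i\le(\lambda\varepsilon_0)^{2^i}.$$

### 5.3 Comparison with Earlier Arguments

The argument of [11] linearizes the rescaled system at a corner of the box. It compares a feasible point with the root of that linear system by Cramer's rule, estimates a quotient of determinants, and scales back. Two of its steps need more than is written there.

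1. Its Step 2 treats a feasible point as a zero of every $f_k$. A general feasible point requires the control point estimate of [11, Lemma 5.10]. That lemma is derived from bounds on all the partial derivatives and from explicit basis conversion formulas.
2. Its Step 3 divides by a determinant for which only the upper bound $\mathcal O(\varepsilon^n)$ is given. On a thin box this determinant can be much smaller than $\varepsilon^n$, so the side lengths must be tracked separately.

Both points can be repaired. Neither arises in section 5.1, which works directly with the LP weights and inverts a single matrix that does not depend on the box.

The control net route of section 2 is shorter than the original. Written out in full, however, it still needs a uniform Taylor remainder estimate and a bound on Bernstein coefficients in terms of values or derivatives on the box. The degree count in Step 1 replaces both. No control point is compared with a value of $f_k$, and Step 1 uses nothing about the $\beta_I$ except that they form a basis.

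## 6 Examples

In these examples the root is at the origin and $0<\rho\le\frac12$.

### 6.1 The Exponent Is Sharp

Take $f(x)=x+x^2$, with $m=2$, on $B=[-\rho,\rho]$. The control points are

$$(-\rho,\ \rho^2-\rho),\qquad(0,\ -\rho^2),\qquad(\rho,\ \rho^2+\rho).$$

Their convex hull meets the axis in $B'=[-\rho^2,\ \rho^2/(1+2\rho)]$. Thus $\varepsilon'/\varepsilon^2\to\frac12$ as $\rho\to0$, and the exponent in Theorem 5.1 cannot be raised.

### 6.2 A Double Root

Take $f(x)=x^2$ on the same interval. The control points are $(-\rho,\rho^2)$, $(0,-\rho^2)$ and $(\rho,\rho^2)$, so $B'=[-\rho/2,\rho/2]$. Convergence is only linear, although the derivative vanishes nowhere except at the root.

### 6.3 The Effect of Projection

The PP algorithm shortens one side at a time. It projects the control points of each equation onto the plane of that variable and the function value, and intersects the resulting convex hulls with the axis.

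Take $f_1=x+y/2$ and $f_2=x/2+y$ on $[-u,u]\times[-v,v]$. In the $x$ direction, the two hulls give $|x|\le\min(u,v/2)$ and $|x|\le\min(u,2v)$. So PP replaces $u$ by $\min(u,v/2)$ and then, by symmetry, $v$ by $\min(v,u/2)$. Starting from a square, every sweep after the first divides the width by exactly four. This is the linear convergence described in [11, section 5.4.5]. The LP algorithm finds the root in one step, by (6), because $r_1=r_2=0$.

## 7 Concluding Remarks

The proof uses $J$ only through the inequality $\|\mathbf p\|\le\|J^{-1}\|\,\|J\mathbf p\|$. It therefore also covers systems with more equations than unknowns, as proposed in [11, section 7.2.2], provided that $J$ has rank $n$ at the root. One simply replaces $J^{-1}$ by a left inverse.

All of these statements concern exact arithmetic. They do not address rounding error or the total number of boxes that the algorithm visits.

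## A An Explicit Constant

Let $\mathbf z$ be a simple root, and expand each $f_k$ in powers of $\mathbf x-\mathbf z$. Let $\sigma_k$ be the sum of the absolute values of the coefficients of the terms of total degree at least two, and put $\sigma=\max_k\sigma_k$.

**Theorem A.1** *Suppose that $\|\mathbf x-\mathbf z\|\le\rho\le1$ for all $\mathbf x\in B$, where $B$ need not contain $\mathbf z$. Then every feasible point satisfies*

$$\|\mathbf p-\mathbf z\|\le\sigma\|J^{-1}\|\rho^2.$$

*In particular, Theorem 5.1 holds with any positive $\lambda\ge2\sigma\|J^{-1}\|$.*

**Proof:** Assume $\mathbf z=\mathbf 0$, so that $|a_j|,|b_j|\le\rho$. In one variable, for $0\le l\le m$, the substitution in (1) turns $x^l$ into

$$\big((1-t)a+tb\big)^l\,\big((1-t)+t\big)^{m-l}.$$

Multiply out these $m$ factors. Exactly $\binom mi$ of the resulting terms take the second summand from $i$ of the factors. Each such term is $t^i(1-t)^{m-i}$ times a product of $l$ numbers from $\{a,b\}$. Hence $w_i(x^l)$ is the mean of these products, which is the blossoming formula for a monomial [8]. In particular, $|w_i(x^l)|\le\rho^l$.

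In $n$ variables, the Bernstein coefficients of a monomial are products of univariate ones. Those of a monomial of total degree $d$ are therefore at most $\rho^d$ in absolute value. It follows that $|w_I(r_k)|\le\sigma\rho^2$. Identity (6) uses only (3) and (4), so it still holds, and it gives $\|J\mathbf p\|\le\sigma\rho^2$. This proves the bound. If $\mathbf z\in B$, we may take $\rho=\varepsilon$. □

The point $p=-\rho^2$ in section 6.1 attains this bound.
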